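\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approximation of the weighted maximin dispersion problem under general quadratic constraints: the SDP relaxation can be flattened}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted maximin dispersion problem asks for a point of a set $K$ whose smallest weighted squared distance to $m$ given sites is as large as possible. Rounding its SDP relaxation works only when the relaxed solution resembles a scalar matrix. We prove that a substitute for the scalar matrix can be found, for every set $K$, by solving polynomially many convex programs. This gives approximation bounds that do not depend on $m$. In the general model of Haines, Loeppky, Tseng and Wang, there is a polynomial-time approximation scheme whenever the feasible set is convex or the weights have bounded ratio, while without these assumptions every constant bound is NP-hard to achieve. There is also an approximation scheme under logarithmically many arbitrary convex quadratic constraints. For equal weights, we obtain the bound $\frac{1-o(1)}{2\ln k}$ over $k$ concentric ellipsoids, which matches the classical bound for a single site, and the bound $\frac{2}{2+\pi}-\eps$ over zonotopes and all linear images of $\ell_p$-balls with $p\ge2$.

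\medskip
\noindent{\bf Keywords} Maximin dispersion $\cdot$ Semidefinite programming $\cdot$ Approximation scheme $\cdot$ Hardness of approximation

\noindent{\bf Mathematics Subject Classification} 90C20 $\cdot$ 90C22 $\cdot$ 90C26 $\cdot$ 90C47 $\cdot$ 68W25
\end{abstract}

\section{Introduction}
Semidefinite programming (SDP) relaxation gives strong guarantees for maximizing one convex quadratic function. Examples are the bound $0.878$ for max-cut \cite{GW95}, the bound $2/\pi$ under convex constraints on the squared variables \cite{Ne,Ye}, and a bound of about $1/(2\ln k)$ over $k$ concentric ellipsoids \cite{Nem}.

The purpose of this paper is to obtain guarantees of the same quality for the minimum of arbitrarily many squared distances.

Let $K\subset\R^n$ be compact, let $x^1,\ldots,x^m\in\R^n$ be given sites, and let $\omega_1,\ldots,\omega_m>0$. The weighted maximin dispersion problem, which comes from facility location and experimental design \cite{DW,JMY}, is
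\[
{\rm (P)}\qquad \max_{x\in K}\Big\{f(x):=\min_{i=1,\ldots,m}\omega_i\|x-x^i\|^2\Big\}.
\]
Haines et al.\ \cite{HA13} began the study of its approximability. Their feasible sets can be written as
\begin{equation}\label{chi}
\chi=\{x\mid (x_1^2,\ldots,x_n^2)^T\in\mathcal C\},\qquad \mathcal C\subset\R^n_+\ \text{compact and convex}.
\end{equation}
This model contains centered boxes with arbitrary sides, intersections of centered axis-parallel ellipsoids, and weighted or mixed $\ell_p$-balls with exponents at least $2$. It also contains nonconvex sets such as $\{-1,1\}^n$.

The bound in \cite{HA13} depends on the optimal solution of the relaxation and may be negative. For the cube it equals
\begin{equation}\label{bd}
\frac{1-O\big(\sqrt{\ln(m)/n}\big)}{2}.
\end{equation}
Wang and Xia \cite{WX16} proved (\ref{bd}) for the Euclidean ball. Wu, Xia and Wang \cite{WXW} proved it for every $\ell_p$-ball with $p\ge2$ by using a scalar matrix in place of the SDP solution, and they concluded that the relaxation is misleading. These bounds are below $1/2$, become void when $\ln m$ is large compared with $n$, and need a set that is equally wide in all coordinates. Solving (P) exactly is NP-hard over the cube \cite{HA13}, the ball \cite{WX16} and the $\ell_1$-ball \cite{LXX}.

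We show that what matters about the scalar matrix is that no eigenvalue is large, and that a relaxed solution with this property can always be computed (Theorem \ref{flat}). We call such a solution flat. With $W=\omega_{\max}/\omega_{\min}$, our results on (P) are the following.
\begin{enumerate}
\item For $K=\chi$, there is a randomized polynomial-time approximation scheme if $\chi$ is convex, and also if $W$ is bounded (Theorem \ref{haines}).
\item If $K$ is defined by $k=O(\ln(mn))$ arbitrary convex quadratic inequalities, there is such a scheme for all weights (Theorem \ref{quad}).
\item For equal weights, the bound $(1-o(1))/(2\ln k)$ holds over any number $k$ of concentric ellipsoids. The bound $2/(2+\pi)-\eps$ holds over every linear image of a convex set $\chi$ (Theorems \ref{nrt} and \ref{nes}).
\item For unrestricted weights, even a polylogarithmic approximation is NP-hard, both over nonconvex sets $\chi$ and over concentric ellipsoids (Theorem \ref{hard}). In particular, (\ref{bd}) does not extend to the whole model (\ref{chi}) unless ${\rm P}={\rm NP}$.
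\end{enumerate}

Several earlier ideas are related to ours. Branching on eigenvectors of the relaxed solution is used in global optimization \cite{An,SBL}. Covariances are reduced by conditioning or reweighting in SDP hierarchies \cite{BKS,BRS,GS}, and by stochastic localization for probability measures \cite{El}. Theorem \ref{flat} is a statement of this kind that uses only the basic relaxation and whose number of branches is independent of the dimension. Combining randomized rounding with an exhaustive search in $O(\ln m)$ dimensions goes back to approximation schemes for string problems \cite{LLM,LMW}; the scheme of \cite{LLM} covers $K=\{-1,1\}^n$ with sites in $K$ and equal weights. When both $k$ and $m$ are constants, problems like those in item 2 can be solved by the method of \cite{Bi}.

Section 2 describes the relaxation and the limits of the existing algorithms. Section 3 computes flat solutions. Section 4 gives the approximation schemes, and Section 5 the bounds for equal weights. Hardness is proved in Section 6, and Section 7 concludes.

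We write $\|\cdot\|$ for the Euclidean norm, $A\bullet B=\Tr(AB^T)$, and $A\preceq B$ if $B-A$ is positive semidefinite. The optimal value of (P) is $v$. We assume that $v>0$ and that an integer $L\ge 1$ is known such that $v$ and all weights lie in $[2^{-L},2^L]$. This is a mild requirement: if $K$ contains a segment of length $\delta$, then $v\ge\omega_{\min}\delta^2/(4m^2)$. The accuracy is $\eps\in(0,1/13]$. As in \cite{HA13,WXW}, we work with real numbers and regard convex programs as solved exactly. An algorithm has \emph{cost} $T$ if its number of arithmetic operations, random samples, eigendecompositions and convex programs is at most $T$ times a fixed polynomial in $L$, $1/\eps$ and the dimensions of the data.

\section{The SDP relaxation and the existing algorithms}
A \emph{lift} of $K$ is a closed convex set $\mathcal M$ of pairs $(y,X)$ with $X\succeq yy^T$ that contains $(x,xx^T)$ for every $x\in K$. For such a pair we always write
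\[
\Sigma=X-yy^T,\qquad \tau=\sqrt{\Tr\,\Sigma},\qquad D_i=\|y-x^i\|^2+\tau^2 .
\]
Each $D_i=\Tr X-2y^Tx^i+\|x^i\|^2$ is affine in $(y,X)$, and (P) has the convex relaxation
\[
{\rm (SDP)}\qquad\max_{(y,X)\in\mathcal M}\ \min_i\ \omega_iD_i .
\]
The standard lift of (\ref{chi}) is
\[
\mathcal M_\chi=\{(y,X)\mid X\succeq yy^T,\ (X_{11},\ldots,X_{nn})^T\in\mathcal C\}.
\]

The algorithm of \cite{HA13} takes an optimal $X$ and gives random signs to the numbers $\sqrt{X_{jj}}$. Its bound is $\frac12\big(1-O(\sqrt{\gamma^*\ln (2m)})\big)$, where $\gamma^*=\max_jX_{jj}/\Tr X$. The algorithm of \cite{WXW} does the same with the largest feasible scalar matrix, for which $\gamma^*=1/n$. Both can fail on a box.

\begin{exam}\label{ex}
Let $K=[-1,1]\times[-\delta,\delta]^{n-1}$ with $n\ge2$ and $0<\delta<1$. Take an odd number $m\ge3$ of sites of weight one, equally spaced on the first axis from $-1$ to $1$. Then $v=(m-1)^{-2}+(n-1)\delta^2$. Every optimal solution of (SDP) has $X_{11}=1$, so the first algorithm returns a value at most $(n-1)\delta^2$. The second uses $\delta^2I$ and returns a value at most $n\delta^2$. Both ratios tend to zero with $\delta$. Moreover, the value of (SDP) is at least $1$, so no algorithm can guarantee a constant fraction of that value.
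\end{exam}

We will therefore not solve (SDP) to optimality. Among the relaxed solutions of value about $v$ or more, we look for one in which $\Sigma$ has no large eigenvalue.

\section{Computing a flat solution}
The condition $X-yy^T\preceq\lambda I$ is not convex. However, for a fixed center $z\in\R^n$, the matrix
\[
M_z(y,X)=X-yz^T-zy^T+zz^T=\Sigma+(y-z)(y-z)^T
\]
is affine in $(y,X)$ and dominates $\Sigma$. We make $M_z$ as flat as possible. If a large eigenvalue survives, the leading eigenvectors will be shown to contain a direction in which $z$ can move toward a true solution.

Let $\mathcal F$ be a nonempty closed convex set of pairs with $X\succeq yy^T$, and let $q=2+\lceil\log_2n\rceil$. The function $\Tr(M_z^q)$ is convex and coercive on $\mathcal F$, so it attains its minimum. It is also SDP-representable \cite{BN}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1: Flattening.}
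\begin{enumerate}
\item Input $\mathcal F$, $z^0\in\R^n$ and $\Delta,\eta>0$. Search the tree with root $(z^0,4\Delta^2/\eta^2)$, applying Steps 2 and 3 at each node $(z,T)$.
\item Let $(y,X)$ minimize $\Tr(M_z^q)$ over $\mathcal F$, and let $N=M_z(y,X)$. If $N\preceq2\eta^2I$, output $(y,X)$ and stop.
\item Let $e_1,\ldots,e_n$ be orthonormal eigenvectors of $N$ with eigenvalues $\nu_1\ge\cdots\ge\nu_n$. For every $d\in\{1,\ldots,n\}$ and $u\in\mathbb Z^d$ with $c(u):=d+\|u\|_1\le T$, create the child
\[
\Big(z+\eta\sum_{j=1}^du_je_j,\ \ T-c(u)\Big).
\]
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{flat}
Algorithm 1 solves at most $4^{1+4\Delta^2/\eta^2}$ convex programs. If $\mathcal F$ contains a pair $(x^*,x^*x^{*T})$ with $\|x^*-z^0\|\le\Delta$, then it outputs $(y,X)\in\mathcal F$ with $X-yy^T\preceq2\eta^2I$.
\end{thm}
\begin{proof}
A node is determined by the sequence of vectors $u$ leading to it. Write each entry $u_j$ as $|u_j|$ copies of its sign, followed by a semicolon if it is the last entry of its vector and by a comma otherwise. This encodes the nodes injectively by words over four letters. The length of a word is $\sum c(u)\le4\Delta^2/\eta^2$, which proves the first claim.

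Call a node $(z,T)$ \emph{good} if $T\ge4\|x^*-z\|^2/\eta^2$. The root is good. We show that a good node at which the algorithm does not stop has a good child. Since the tree is finite and $\Sigma\preceq N$, this proves the second claim.

At such a node, $\nu_1>2\eta^2$. Put $w=x^*-z$ and $a_j=e_j^Tw$. We have $M_z(x^*,x^*x^{*T})=ww^T$, so first-order optimality in Step 2 gives $N^{q-1}\bullet(ww^T-N)\ge0$. Hence
\[
\sum_j\nu_j^{q-1}a_j^2\ \ge\ \sum_j\nu_j^q\ \ge\ n^{-1/q}\Big(\sum_j\nu_j^q\Big)^{1/q}\sum_j\nu_j^{q-1}\ \ge\ \frac{\nu_1}2\sum_j\nu_j^{q-1},
\]
where the middle step is H\"older's inequality. It follows that $\sum_j\nu_j^{q-1}(a_j^2-\eta^2)>0$. The coefficients $\nu_j^{q-1}$ are nonnegative and nonincreasing. By summation by parts, some partial sum of the numbers $a_j^2-\eta^2$ is therefore positive. That is, there is $d$ with
\[
G:=\sum_{j=1}^da_j^2>d\eta^2 .
\]
For $j\le d$, let $u_j$ be an integer nearest to $a_j/\eta$, and let $z'=z+\eta\sum_{j\le d}u_je_j$. Then
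\[
\|x^*-z'\|^2\le\|w\|^2-G+\frac{d\eta^2}4\le\|w\|^2-\frac{3G}4,
\qquad
c(u)\le d+\frac d2+\frac{\sqrt{dG}}{\eta}\le\frac{3G}{\eta^2}.
\]
Thus $T-c(u)\ge4\|x^*-z'\|^2/\eta^2\ge0$. So this child is created, and it is good.
\end{proof}

\begin{remark}
The exponent is optimal up to a constant factor under the exponential time hypothesis. Given a 3-SAT formula, let $\mathcal F$ be defined by $X\succeq yy^T$, $X_{jj}=1$, and the usual inequality $\pm y_a\pm y_b\pm y_c\ge-1$ for each clause. Take $z^0=0$, $\Delta^2=n$ and $\eta=1/2$. Any output has $y_j^2\ge1/2$ for all $j$, so the signs of $y$ satisfy the formula.
\end{remark}

For (P), we start at the site nearest to an optimal solution. The initial error $\Delta$ is then comparable to the smallest distance that matters, whatever the weights and the size of $K$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 2: Approximation algorithm based on flat solutions.}
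\begin{enumerate}
\item Input the data of (P), a lift $\mathcal M$, the accuracy $\eps$ and $\lambda\in(0,1]$.
\item Enumerate all integer powers $t$ of $1-\eps$ in $[2^{-L-1},2^L]$, all integer powers $R$ of $2$ in the same interval, and all sites $z^0$. Whenever
\[
\mathcal F=\big\{(y,X)\in\mathcal M\mid D_i\ge\max\{t/\omega_i,R^2\},\ i=1,\ldots,m\big\}
\]
is nonempty, run Algorithm 1 with $\Delta=2R$ and $\eta=R\sqrt{\lambda/2}$.
\item Round each pair obtained, as described in Sections 4 and 5. Output the best point $\widetilde x\in K$ found.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{cor}\label{cor}
Step 2 of Algorithm 2 has cost $2^{O(1/\lambda)}$. One of its runs returns a pair in $\mathcal M$ such that
\begin{equation}\label{key}
\Sigma\preceq\lambda R^2I,\qquad
D_i\ge\max\Big\{\frac{(1-\eps)v}{\omega_i},R^2\Big\}\ \ \text{for all } i,\qquad
\frac{v}{4\omega_{\max}}\le R^2\le\frac v{\omega_{\min}} .
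\end{equation}
\end{cor}
\begin{proof}
There are $O(mL^2/\eps)$ runs, each with $4\Delta^2/\eta^2=32/\lambda$. Let $x^*$ be optimal, let $z^0$ be a site nearest to it, and put $R^*=\|x^*-z^0\|$. Then $\omega_{\min}(R^*)^2\le v\le\omega_{\max}(R^*)^2$. Some run with this $z^0$ has $(1-\eps)v\le t\le v$ and $R\le R^*\le2R$. In that run $(x^*,x^*x^{*T})\in\mathcal F$, and Theorem \ref{flat} applies.
\end{proof}

A union bound over the sites will require $1/\lambda$ of order $\ln m$, and then the cost is polynomial. In the next two sections we analyze only the pair satisfying (\ref{key}). Note that $R$, $\tau$ and $\|y-x^i\|$ are all at most $\sqrt{D_i}$.

\section{Approximation schemes}
\subsection{The model of Haines et al.}
\begin{thm}\label{haines}
Let $K=\chi$ be given by (\ref{chi}). With probability at least $1/2$, Algorithm 2 returns $\widetilde x\in\chi$ with
\[
f(\widetilde x)\ge(1-13\eps)\,v .
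\]
The cost is $(2m)^{O(\eps^{-3})}$ if $\chi$ is convex, and $(2m)^{O(W\eps^{-4})}$ in general.
\end{thm}

Put $b=\eps R/\sqrt{\ln(4m)}$. We first record a concentration estimate.

\begin{lem}\label{ind}
Let $x$ be a random vector with independent coordinates, each confined to an interval of length $b$. Let $G_i=(\E\|x-x^i\|^2)^{1/2}$. With probability at least $1/2$, we have $\|x-x^i\|\ge G_i-4\eps R$ for all $i$.
\end{lem}
\begin{proof}
Let $\xi=x-\E x$, $\theta^2=\E\|\xi\|^2$ and $a^i=\E x-x^i$, so that $G_i^2=\|a^i\|^2+\theta^2$. The variance of $\|\xi\|^2$ is at most $\sum_j\E\xi_j^4\le b^2\theta^2$. The inequalities of Chebyshev and Hoeffding give
\[
\Pr\big(\|\xi\|^2<\theta^2-2\eps R\theta\big)\le\frac14,\qquad
\Pr\big(\xi^Ta^i<-\eps R\|a^i\|\big)\le e^{-2\eps^2R^2/b^2}=\frac1{16m^2}.
\]
If none of these events occurs, then $\|x-x^i\|^2\ge G_i(G_i-4\eps R)$ for all $i$, which implies the claim.
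\end{proof}

\begin{proof}[Proof of Theorem \ref{haines}]
Use the lift $\mathcal M_\chi$. Write $s_j=X_{jj}$ and $\sigma_j^2=s_j-y_j^2\le\lambda R^2$. Every point $(\pm\sqrt{s_1},\ldots,\pm\sqrt{s_n})^T$ lies in $\chi$. Let $x'$ be the random point of this form with independent coordinates and mean $y$. Then
\begin{equation}\label{sign}
\E(x_j'-a)^2=(y_j-a)^2+\sigma_j^2\qquad\text{for all }a\in\R .
\end{equation}
By (\ref{key}), it is enough to find $x\in\chi$ with
\begin{equation}\label{goal}
\|x-x^i\|\ge(1-6\eps)\sqrt{D_i}\qquad\text{for all }i .
\end{equation}

\emph{Convex $\chi$.} Take $\lambda=\eps^3/(12\ln(4m))$ and $h_j=\sigma_j\sqrt{2/\eps}$. Choose the coordinates independently as follows. If $|y_j|\le h_j$, let $x_j=x'_j$. Otherwise, let $x_j=y_j-h_j\,{\rm sign}(y_j)$ with probability $\eps$, and $x_j=y_j$ with probability $1-\eps$. In both cases $|x_j|\le\sqrt{s_j}$, so $x\in\chi$ by convexity. Also, $x_j$ is confined to an interval of length $2\sigma_j\sqrt{3/\eps}\le b$.

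In the second case, the inequality $(r\pm h)^2\ge h^2/2-r^2$ gives
\[
\E(x_j-a)^2\ge(1-2\eps)(y_j-a)^2+\frac{\eps h_j^2}2=(1-2\eps)(y_j-a)^2+\sigma_j^2 .
\]
Together with (\ref{sign}), this yields $G_i^2\ge(1-2\eps)D_i$. Lemma \ref{ind} now gives (\ref{goal}).

\emph{General $\chi$.} Take $\Lambda=64W\eps^{-2}\ln(4m)$ and $\lambda=\eps^2/\Lambda$. Let $J=\{j\mid\sqrt{s_j}>b/2\}$.

Suppose that $|J|\le\Lambda$. Obtain $x\in\chi$ from $x'$ by fixing each coordinate in $J$ at its more probable value. If $p_j\le1/2$ is the probability of the other value, then $\sigma_j^2=4s_jp_j(1-p_j)$. Therefore
\[
\E\|x-x'\|^2=\sum_{j\in J}4s_jp_j\le2\sum_{j\in J}\sigma_j^2\le2\eps^2R^2 .
\]
By (\ref{sign}) and the triangle inequality in $L^2$, we get $G_i\ge\sqrt{D_i}-2\eps R$. Lemma \ref{ind} applies to $x$ and gives (\ref{goal}).

Suppose that $|J|>\Lambda$. Take $x_j=\pm\sqrt{s_j}$ with independent uniform signs. For a fixed $i$, Hoeffding's inequality shows that $x_jx^i_j\le0$ for at least $|J|/4$ indices $j\in J$, except with probability $e^{-|J|/8}\le1/(2m)$. So, with probability at least $1/2$, all $i$ satisfy
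\[
\|x-x^i\|^2\ge\frac{\Lambda b^2}{16}=4WR^2\ge\frac v{\omega_{\min}} .
\]
In that event $x$ is optimal. The cost bounds follow from Corollary \ref{cor}.
\end{proof}

\subsection{Arbitrary convex quadratic constraints}
Now let $K$ be a compact set of the form
\begin{equation}\label{K}
K=\{x\mid\phi_l(x):=x^TA_lx+2a_l^Tx+c_l\le0,\ l=1,\ldots,k\},\qquad A_l\succeq0 .
\end{equation}
The constraints need not have common axes or a common center, and some may be linear. We use the standard lift, defined by $X\succeq yy^T$ and
\begin{equation}\label{shor}
A_l\bullet X+2a_l^Ty+c_l=\phi_l(y)+A_l\bullet\Sigma\le0,\qquad l=1,\ldots,k.
\end{equation}

\begin{lem}\label{gau}
Let $g\sim N(0,C)$ with $0\preceq C\preceq\Sigma\preceq\lambda R^2I$, and let $\|a\|=1$. Each of the events
\[
a^Tg<-\eps R,\qquad\|g\|^2<\Tr\,C-2\eps R\tau
\]
has probability at most $e^{-\eps^2/(2\lambda)}$.
\end{lem}
\begin{proof}
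The first bound is the usual Gaussian tail bound. For the second, we may assume $\tau>0$. Diagonalize $C$ and use $r-\frac12\ln(1+2r)\le r^2$ for $r\ge0$. For $s\ge0$, this gives
\[
\ln\E\,e^{s(\Tr\,C-\|g\|^2)}\le s^2\,\Tr(C^2)\le s^2\lambda R^2\tau^2 .
\]
Markov's inequality with $s=\eps/(\lambda R\tau)$ gives the bound $e^{-\eps^2/\lambda}$.
\end{proof}

We also need the Gaussian correlation inequality \cite{Ro}: if $g$ is a centered Gaussian vector and $U_1,\ldots,U_k$ are closed convex sets symmetric about the origin, then $\Pr(g\in\bigcap_lU_l)\ge\prod_l\Pr(g\in U_l)$.

\begin{thm}\label{quad}
Let $K$ be given by (\ref{K}). At cost $(2m\eps^{-k})^{O(\eps^{-2})}$ and with probability at least $1/2$, Algorithm 2 returns $\widetilde x\in K$ with
\[
f(\widetilde x)\ge(1-7\eps)\,v .
\]
\end{thm}
\begin{proof}
Take $\lambda=\eps^2/(2\ln(4m\eps^{-k}))$, so that $k\lambda\le\eps$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the $k$ vectors $\Sigma^{1/2}\nabla\phi_l(y)$. Put
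\[
C=(1-\eps)\Sigma^{1/2}\Pi\Sigma^{1/2},\qquad g\sim N(0,C),\qquad x=y+g .
\]
Then $C\preceq(1-\eps)\Sigma$. Since $\Sigma$ is flat, removing $k$ directions changes the trace only slightly:
\[
\Tr\,C\ge(1-\eps)(\tau^2-k\lambda R^2)\ge\tau^2-\eps\tau^2-\eps R^2 .
\]

Almost surely $\nabla\phi_l(y)^Tg=0$, so $\phi_l(x)=\phi_l(y)+g^TA_lg$. By (\ref{shor}), $x$ is feasible if $g^TA_lg\le A_l\bullet\Sigma$ for all $l$. Each of these conditions defines a symmetric convex set, and has probability at least $\eps$ by Markov's inequality. Hence $\Pr(x\in K)\ge\eps^k$.

By Lemma \ref{gau}, except with probability $(m+1)\eps^k/(4m)\le\eps^k/2$, all $i$ satisfy
\[
\|x-x^i\|^2\ge\|y-x^i\|^2-2\eps R\|y-x^i\|+\Tr\,C-2\eps R\tau\ge(1-6\eps)D_i .
\]
So one sample is feasible and has value at least $(1-7\eps)v$ with probability at least $\eps^k/2$. It suffices to draw $\lceil2\eps^{-k}\rceil$ samples.
\end{proof}

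\section{Approximation bounds for equal weights}
In this section all weights equal $1$, so $R^2\le v$. We treat two classes for which an approximation scheme is impossible even with one site, unless ${\rm P}={\rm NP}$, because both contain all centered parallelotopes. In both, $y$ is feasible, and (\ref{key}) gives
\begin{equation}\label{mean}
f(y)\ge(1-\eps)v-\tau^2 .
\end{equation}
We compare $y$ with points obtained from $\Sigma$ by the classical roundings of \cite{Nem} and \cite{Ne}, which are good when $\tau$ is large.

\subsection{Concentric ellipsoids}
Let
\begin{equation}\label{ell}
K=\{x\mid x^TA_lx\le1,\ l=1,\ldots,k\},\qquad A_l\succeq0,\quad\textstyle\sum_lA_l\succ0 .
\end{equation}
Let $\beta>1$ solve $\beta-\ln\beta=1+2\ln(2k)$. Thus $\beta=(2+o(1))\ln k$.

\begin{thm}\label{nrt}
Let $K$ be given by (\ref{ell}), and let the weights be equal. At cost $(2m)^{O(\eps^{-2})}$ and with probability at least $1/2$, Algorithm 2 returns $\widetilde x\in K$ with
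\[
f(\widetilde x)\ge\frac{1-4\eps}{1+\beta}\,v .
\]
\end{thm}
\begin{proof}
Use the lift (\ref{shor}), for which $y\in K$ and $A_l\bullet\Sigma\le1$. Take $\lambda=\eps^2/(2\ln(12m))$, $g\sim N(0,\Sigma)$ and $x=g/\sqrt\beta$. The eigenvalues $\mu_j\ge0$ of $\Sigma^{1/2}A_l\Sigma^{1/2}$ have sum at most $1$. So, for $0\le s<1/2$,
\[
\E\,e^{s\,g^TA_lg}=\prod_j(1-2s\mu_j)^{-1/2}\le(1-2s)^{-1/2}.
\]
With $s=(1-1/\beta)/2$ we get $\Pr(g^TA_lg>\beta)\le\sqrt\beta\,e^{(1-\beta)/2}=1/(2k)$. Hence $\Pr(x\in K)\ge1/2$.

Choose unit vectors $a^i$ with $x^i\in\R a^i$. The distance from $x$ to $x^i$ is at least the distance from $x$ to this line. By Lemma \ref{gau}, except with probability $(2m+1)/(12m)\le1/4$,
\[
\beta f(x)\ge\|g\|^2-\max_i(g^Ta^i)^2\ge\tau^2-2\eps R\tau-\eps^2R^2\ge(1-\eps)\tau^2-2\eps v .
\]
By (\ref{mean}), we then have $(1-\eps)f(y)+\beta f(x)\ge(1-4\eps)v$. So, with probability at least $1/4$, both $x$ and $y$ are feasible and one of them has the required value. Three samples suffice.
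\end{proof}

\subsection{Linear images}
Let $K=A\chi$, where $A$ is any matrix and $\chi$ is a convex set of the form (\ref{chi}), of any dimension. This covers zonotopes. It also covers dispersion over $\chi$ in which distance is measured by an arbitrary positive semidefinite quadratic form.

\begin{thm}\label{nes}
Let $K=A\chi$ with $\chi$ convex, and let the weights be equal. At cost $(2m)^{O(\eps^{-2})}$ and with probability at least $1/2$, Algorithm 2 returns $\widetilde x\in K$ with
\[
f(\widetilde x)\ge\Big(\frac2{2+\pi}-3\eps\Big)v .
\]
\end{thm}
\begin{proof}
Use the lift $\{(Ay',AX'A^T)\mid(y',X')\in\mathcal M_\chi\}$ and $\lambda=\eps^2/(40\ln(4m))$. Put $\rho=2/\pi$ and
\[
\mathcal S=\{AZA^T\mid Z\succeq0,\ {\rm diag}(Z)\in\mathcal C\}.
\]
This compact convex set contains $xx^T$ for all $x\in K$. Since $\chi$ is convex, $0\le s'\le s\in\mathcal C$ implies $s'\in\mathcal C$. It follows that $y\in K$ and $\Sigma\in\mathcal S$.

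For $S=AZA^T\in\mathcal S$, draw $h\sim N(0,Z)$ and set
\[
g=Ah\sim N(0,S),\qquad\xi=A\big(\sqrt{Z_{jj}}\,{\rm sign}(h_j)\big)_j\in K .
\]
We have $\E\big[\sqrt{Z_{jj}}\,{\rm sign}(h_j)h_l\big]=\sqrt\rho\,Z_{jl}$, and so $\E\,\xi g^T=\sqrt\rho\,S$. The algorithm compares $y$ with $\lceil1/\eps\rceil$ samples of $\xi$ for $S=\Sigma$. The other objects below are used only in the analysis.

\emph{Step 1: a lower bound for $\E f(\xi)$.} Suppose that $0\preceq B\preceq I$, that $\|Bx\|\le\Gamma$ on $K$, and that $BSB\preceq\nu I$. Put $\theta^2=B^2\bullet S$. We claim that
\begin{equation}\label{width}
\sqrt\rho\,\theta^2\le\Gamma\sqrt{2\nu\ln m}+\theta\sqrt{\E f(\xi)} .
\end{equation}
Let $b^i$ be the projection of $Bx^i$ onto the ball of radius $\Gamma$ about the origin. Then $\|B\xi-b^i\|\le\|\xi-x^i\|$. Using the site nearest to $\xi$, we obtain
\[
(B\xi)^TBg\le\max_i\,(b^i)^TBg+\sqrt{f(\xi)}\,\|Bg\| .
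\]
The left side has mean $\sqrt\rho\,\theta^2$. The maximum of $m$ centered Gaussian variables of variance at most $\Gamma^2\nu$ has mean at most $\Gamma\sqrt{2\nu\ln m}$. The Cauchy--Schwarz inequality for the last term proves (\ref{width}).

\emph{Step 2: $K$ has only $O(\ln (4m))$ long directions.} Let $\kappa=v/\ln(4m)$, and let $S_0$ maximize $\ln\det(S+\kappa I)$ over $\mathcal S$. Put $B=\sqrt\kappa\,(S_0+\kappa I)^{-1/2}$ and $\theta_0^2=B^2\bullet S_0$. First-order optimality gives $\|Bx\|^2=B^2\bullet xx^T\le\theta_0^2$ on $K$. Also $B\preceq I$, $BS_0B\preceq\kappa I$, and $f\le v$ on $K$. So (\ref{width}) with $S=S_0$ gives
\[
\theta_0^2\le(1+\sqrt2)^2\,v/\rho\le10v .
\]
Each eigenvalue of $S_0$ above $\kappa$ contributes more than $\kappa/2$ to $\theta_0^2$, so there are at most $20\ln(4m)$ of them. Let $\Pi$ project onto the span of the remaining eigenvectors. Then $\Pi\preceq2B^2$, and hence $\|\Pi x\|^2\le20v$ on $K$.

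\emph{Step 3: rounding the flat solution.} Apply (\ref{width}) with $S=\Sigma$, $B=\Pi$, $\Gamma^2=20v$ and $\nu=\lambda v$. Here
\[
\theta^2\ge\tau^2-20\lambda v\ln(4m)=\tau^2-\frac{\eps^2v}2,\qquad
\sqrt\rho\,\theta^2\le\eps v+\theta\sqrt{\E f(\xi)} .
\]
Multiply the second inequality by $2\sqrt\rho$ and use $2\sqrt\rho\,\theta\sqrt{\E f(\xi)}\le\rho\theta^2+\E f(\xi)$. This gives
\[
\E f(\xi)\ge\rho\theta^2-2\sqrt\rho\,\eps v\ge\rho\tau^2-2\eps v .
\]
Since $0\le f(\xi)\le v$, a sample satisfies $f(\xi)\ge\rho\tau^2-3\eps v$ with probability at least $\eps$. For such a sample, (\ref{mean}) gives $\rho f(y)+f(\xi)\ge(\rho-4\eps)v$. Dividing by $1+\rho$ finishes the proof.
\end{proof}

\begin{remark}
The constant $2/(2+\pi)\approx0.389$ cannot be raised above $2/\pi\approx0.637$, since that is NP-hard already for $\chi=[-1,1]^n$ and one site at the origin \cite{BRS17}.
\end{remark}

\section{Hardness for unrestricted weights}
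With one site, (P) over any set (\ref{chi}) is easy: it amounts to maximizing the concave function $\sum_j(\sqrt{s_j}+|x^1_j|)^2$ over $s\in\mathcal C$. However, sites of very different weights can exclude everything except a small piece of $K$, and that piece can imitate an arbitrary polytope.

\begin{thm}\label{hard}
Fix $c>0$, and let $N$ denote the input length. In each of the following cases, it is NP-hard to distinguish $v\ge1$ from $v<(\ln N)^{-c}$:
\begin{enumerate}
\item[(a)] $K=\chi$ is given by (\ref{chi}), $\mathcal C$ is defined by linear inequalities, and $m=n+1$;
\item[(b)] $K$ is given by (\ref{ell}).
\end{enumerate}
\end{thm}
\begin{proof}
An instance of Label Cover is a bipartite multigraph with edge set $\mathcal E$, a finite set of labels, and a possibly partial map $\pi_e$ on the labels for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. For every fixed $c'$ and instances of size $N_0$, it is NP-hard to distinguish the case where all edges can be satisfied from the case where at most a fraction $(\ln N_0)^{-c'}$ can be satisfied \cite{DS}. Take $c'=c+1$ and $\gamma=1/\lfloor(\ln N_0)^{c'/2}\rfloor$. Put $\mu=\sqrt{2|\mathcal E|}$. After repeating all edges equally often, we may assume $\gamma\mu\ge1$.

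We pass to a polytope in the manner of \cite{BR}. For each edge $e$, introduce two probability vectors $h_e$ and $h_e'$ on the labels, one for each end. Require that vectors belonging to the same vertex are equal, and that $h'_e(a')=\sum_{\pi_e(a)=a'}h_e(a)$ for every label $a'$. This defines a polytope
\[
\mathcal P=\{h\in\R^d\mid Bh\le b\}\subseteq[0,1]^d .
\]
The entries of $B$ and $b$ lie in $\{0,\pm1\}$, and the inequalities include $-h_j\le0$. If $\mathcal P$ is empty, the answer is no, so we assume it is not.

In the yes case, a satisfying labeling gives $h\in\mathcal P$ with $\|h\|=\mu$. In the no case, take any $h\in\mathcal P$ and label the vertices independently according to it. The edge $e$ is satisfied with probability $\|h_e'\|^2\ge\|h_e\|^2$. Summing over the edges shows that $\|h\|\le\gamma\mu$.

We now build instances of polynomial size with $v\ge1$ in the yes case and $v\le5\gamma^2$ in the no case. This suffices, since $5\gamma^2<(\ln N)^{-c}$ for large $N_0$.

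(a) Let $n=d$, $Q=3d/\gamma$, $z_j=Q^j$ and
\[
\mathcal C=\{(z_j^2+2z_jh_j)_{j=1}^d\mid h\in\mathcal P\}.
\]
A point $x\in\chi$ that corresponds to $h$ satisfies $z_j+h_j/2\le|x_j|\le z_j+h_j$. Put a site of weight $4/\mu^2$ at $z$. For each $j$, put a site of weight $z_j^{-2}$ at the point $z^{(j)}$ obtained from $z$ by negating its $j$th coordinate.

In the yes case, the positive point corresponding to an $h$ with $\|h\|=\mu$ has $f\ge1$. In the no case, every positive point of $\chi$ has $f\le4\gamma^2$, because of the site $z$. For any other $x\in\chi$, let $j$ be the largest index with $x_j<0$. Then
\[
\|x-z^{(j)}\|\le\sqrt d+2\Big(\sum_{l<j}z_l^2\Big)^{1/2}\le\frac{3\sqrt d\,z_j}Q\le\gamma z_j ,
\]
so $f(x)\le\gamma^2$.

(b) Let $M=4d^5d!/\gamma$, let $B_l$ denote the rows of $B$, and put
\[
K=\big\{(h,u)\in\R^{d+1}\ \big|\ |u|\le M,\ \ |B_lh+(d-b_l)u/M|\le d\ \text{ for all }l\big\}.
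\]
This set has the form (\ref{ell}) and contains $\mathcal P\times\{M\}$. Let $w_i=(1+\gamma)^{i-1}$ for $i=1,\ldots,m$, where $m$ is the first index with $w_m\ge2M$. Put a site of weight $1/(\mu^2+w_i^2)$ at $(0,M-w_i)$. In the yes case, $f(h,M)=1$ for an $h\in\mathcal P$ with $\|h\|=\mu$.

In the no case, let $(h,u)\in K$ and $w=M-u\in[0,2M]$. The constraints imply $|h_j|\le2d$ and $B_lh\le b_l+2dw/M$. If $w>2d^2/\gamma$, then $\|h\|\le\gamma w$. Otherwise we use the sensitivity theorem for linear inequalities \cite[Theorem 10.5]{Sch}: for a $\{0,\pm1\}$ matrix $B$, a point that violates each inequality of the feasible system $Bh\le b$ by at most $\delta$ is within $d\cdot d!\,\delta$ of a solution in the maximum norm. By the choice of $M$, the point $h$ is within Euclidean distance $1$ of $\mathcal P$, so $\|h\|\le2\gamma\mu$.

Let $i$ be the least index with $w_i\ge w$. Then $w_i-w\le\max\{1,\gamma w_i\}$. In both cases, therefore,
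\[
\|h\|^2+(w_i-w)^2\le(4\gamma^2\mu^2+\gamma^2w_i^2)+(\gamma^2\mu^2+\gamma^2w_i^2)\le5\gamma^2(\mu^2+w_i^2),
\]
and $f(h,u)\le5\gamma^2$.
\end{proof}

\section{Conclusions}
The optimal solution of the SDP relaxation can be a poor guide for maximin dispersion, as observed in \cite{WXW}. The relaxation nevertheless contains a flat solution of nearly the true optimal value, and polynomially many convex programs suffice to find one. Rounding it gives approximation schemes for the model of Haines et al.\ when the set is convex or the weight ratio is bounded, and for logarithmically many convex quadratic constraints. For equal weights it also carries the classical single-site roundings over to any number of sites. The exponents in our cost bounds are large, and we make no claim about practical performance. Two questions remain. Can the constant in Theorem \ref{nes} be raised to $2/\pi$? Does Theorem \ref{quad} extend to a fixed number of nonconvex quadratic constraints?

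\end{document}
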